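\documentclass[preprint,pre,12pt]{revtex4-1}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}
\title{Short derivation of perturbative multifractal dimensions for some Lax matrix ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of the expansions from which Bogomolny and Giraud obtained multifractal dimensions of random Lax matrices. As in their work, eigenfunction moments are expanded at fixed matrix size $N$, and $D_q$ is read from the coefficient of $\ln N$. For the Ruijsenaars-Schneider ensemble with coupling $g$ near a non-zero integer $k$ coprime to $N$, the modulus of the eigenvalue equation is a balance equation for intensities. It is solved by step functions and gives $D_q=1-q(g-k)^2/k^2$ with no expansion over unperturbed states. It also shows that the term linear in $N$, previously discarded for $|k|\geq 2$, is absent when intensities are averaged over $|k|$ adjacent sites. We further prove the small-coupling formula for $q>1/2$ and regular diagonal disorder, and the large-coupling formula for $q>0$ in the circulant trigonometric Calogero-Moser ensemble.
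\end{abstract}

\maketitle

\section{Introduction}

Eigenfunctions of a disordered system at the Anderson transition are intermediate between localized and extended states. Their moments scale with the system size through a continuous family of exponents, the multifractal dimensions \cite{evers}. The same behavior is expected of random matrices whose entries decay as the inverse distance to the diagonal \cite{levitov,seligman}. Ensembles of this kind were built from Lax matrices of integrable systems in \cite{lax}, and Bogomolny and Giraud calculated their multifractal dimensions to leading order of perturbation theory \cite{BG}. The aim of this paper is to reach their formulas by a shorter route, with control of the remainders.

The Calogero-Moser (CM) ensembles consist of the $N\times N$ Hermitian matrices
\begin{equation}
M_{mn}=p_m\delta_{mn}+gV_{mn},\qquad V_{mm}=0,\qquad V_{mn}=\frac{\ii}{N}\,v\Big(\frac{m-n}{N}\Big)\quad(m\neq n).
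\label{CM}
\end{equation}
Here $v(x)$ is $1/x$, $\mu/\sinh\mu x$ or $\mu/\sin\mu x$ for the ensembles CM$_r$, CM$_h$ and CM$_t$ respectively, with $\mu>0$. The $p_m$ are independent and have a common density $\sigma$ with mean $0$ and variance $1$. For CM$_t$ we only consider sizes $N$ for which the numbers $Nj\pi/\mu$, with integer $1\leq j<\mu/\pi$, stay at least a fixed distance away from the integers. This keeps the entries away from the poles of $v$.

The Ruijsenaars-Schneider (RS) ensemble consists of the unitary matrices
\begin{equation}
M_{mn}=\frac{\ee^{\ii\Phi_m}}{N}\,\frac{1-\ee^{2\pi\ii g}}{1-\ee^{2\pi\ii(m-n+g)/N}}
=\frac{\ee^{\ii\Phi_m}}{N}\sum_{j=0}^{N-1}\ee^{2\pi\ii j(m-n+g)/N},
\label{RS}
\end{equation}
with independent uniform phases $\Phi_m$ and indices taken modulo $N$. The second expression is the usual product form of a quantum map \cite{map},
\begin{equation}
M=\ee^{\ii\Phi}\,\ee^{\ii gV},
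\label{product}
\end{equation}
where $\Phi=\mathrm{diag}(\Phi_m)$, and $V$ is the Hermitian circulant matrix with eigenvalue $2\pi j/N$ on the plane wave $\ee^{2\pi\ii jn/N}$, $0\leq j<N$. Evaluating \eqref{RS} at an integer $g=k$, and differentiating it at $g=0$, gives respectively
\begin{equation}
(\ee^{\ii kV}\Psi)_m=\Psi_{m+k},\qquad |V_{mn}|=\frac{\pi}{N|\sin[\pi(m-n)/N]|}\quad(m\neq n).
\label{V_RS}
\end{equation}

Let $\Psi(\alpha)$ be the normalized eigenvectors of $M$ and $E_\alpha$ its levels, that is, eigenvalues for CM and eigenphases for RS. The mean moments and the level density are
\begin{equation}
I_q=\frac{1}{N\rho(E)}\Big\langle\sum_{\alpha,n}|\Psi_n(\alpha)|^{2q}\,\delta(E-E_\alpha)\Big\rangle,\qquad
\rho(E)=\frac1N\Big\langle\sum_\alpha\delta(E-E_\alpha)\Big\rangle .
\label{moments}
\end{equation}
The RS ensemble is invariant under a common shift of the phases, so there $I_q$ is simply an average over all eigenvectors. The scaling law $I_q\sim N^{-(q-1)D_q}$, with $D_q=D_q^{(0)}+d_q$ and $d_q$ small, corresponds to
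\begin{equation}
I_q=N^{-(q-1)D_q^{(0)}}\big[1-(q-1)\,d_q\ln N+\ldots\big].
\label{definition}
\end{equation}
Following \cite{BG}, we take \eqref{definition} as the definition of the perturbative dimensions. One finds the leading correction to $I_q$ at fixed $N$ and extracts its coefficient of $\ln N$; the value $q=1$ is included by continuity. Neither \cite{BG} nor the present paper proves that this expansion can be interchanged with the limit $N\to\infty$.

We prove the following three statements.

\textit{(i) Strong multifractality.} Let $q>1/2$. For the CM ensembles assume that $\sigma$ is piecewise continuous, that $\sigma(p)\leq C/(1+p^2)$, and that $\sigma$ is continuous and positive at $E$. For RS put $\sigma=1/(2\pi)$. Then, as $g\to0^+$, one has $\rho(E)\to\sigma(E)$ and
\begin{equation}
I_q=1-2g\,\sigma(E)\,(q-1)\frac{\sqrt\pi\,\Gamma(q-\frac12)}{\Gamma(q)}\,S+o(g),\qquad S=\frac1N\sum_{m\neq n}|V_{mn}|.
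\label{strong}
\end{equation}
Moreover $S=2s\ln N+\OO(1)$ with $s$ given in Table~\ref{table}, so that
\begin{equation}
D_q=4g\,\sigma(E)\,s\,\frac{\sqrt\pi\,\Gamma(q-\frac12)}{\Gamma(q)}.
\label{D_strong}
\end{equation}

\textit{(ii) Weak multifractality, RS ensemble.} Let $g=k+\epsilon$, with $k$ a non-zero integer coprime to $N$. For every real $q$, as $\epsilon\to0$,
\begin{equation}
I_q=N^{1-q}\Big[1+\frac{q(q-1)}{2}\,\epsilon^2\,W_k(N)+o(\epsilon^2)\Big],\qquad
W_k(N)=\frac{\pi^2}{N^3}\sum_{\ell=1}^{N-1}\frac{\ell(N-\ell)}{\sin^2(\pi k\ell/N)}.
\label{weak}
\end{equation}
Moreover $W_k(N)=aN+(2/k^2)\ln N+\OO(1)$, where $a$ depends only on $k$ and on $N$ modulo $k$, and vanishes for $|k|=1$. The logarithmic term gives
\begin{equation}
D_q=1-q\,\frac{(g-k)^2}{k^2}.
\label{D_weak}
\end{equation}

\textit{(iii) Weak multifractality, CM$_t$ ensemble.} Let $\mu=2\pi$, $N$ odd and $q>0$. For an eigenvector whose rank is at least a fixed fraction of $N$ from both ends of the spectrum, the relative correction to the mean moment as $g\to\infty$ is $g^{-2}$ times a coefficient bounded in $N$, up to $o(g^{-2})$. Thus $D_q=1$ at this order.

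Statement (ii) is the central calculation of \cite{BG}. It was announced in \cite{entropy}, and the method was later applied to correlations of intensities \cite{FG} and to the intermediate map \cite{dubertrand}. In these works the eigenvector is expanded over explicitly constructed unperturbed states. This leads to fourfold sums of random phases, and then to two contributions of order $\epsilon^2N$ whose near cancellation, for $k=1$, leaves the logarithm. We instead take the modulus of the eigenvalue equation before expanding it. This eliminates the eigenvalue, and with it the energy denominators. The coefficient $W_k$ appears directly as a sum of positive terms, one for each pair of sites. The same equation shows that a local average removes the term $aN$, which had to be dropped by hand in \cite{BG}.

Statement (i) was obtained in \cite{BG} from the two-level approximation of Levitov \cite{levitov} and Mirlin and Evers \cite{mirlin}. The associated renormalization recursion is analyzed rigorously in \cite{FKW}. We keep the two-level idea and justify it at fixed $N$ by dominated convergence. For (iii) we use the same first-order formula as \cite{BG}, arranged so that Parseval's identity gives the answer.

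Two further assertions of \cite{BG} are not derived there and are not claimed here. One is the small-$g$ formula for $q<1/2$, inferred from a conjectured symmetry and later studied in \cite{allq}. The other is the extension of (iii) to CM$_r$ and CM$_h$, which rests on approximate eigenvectors and numerical evidence.

Sections~\ref{sec_strong}, \ref{sec_RS} and \ref{sec_CM} treat (i), (ii) and (iii), and are independent of one another. The large-$N$ behavior of $S$ and $W_k$ is found in the Appendix. In expansions at fixed $N$, the constants denoted by $C$ or implied by $\OO$ may depend on $N$ and $q$.

\section{Strong multifractality regime}\label{sec_strong}

We treat the four ensembles together. For RS we write $p_m=\Phi_m$ and take differences of phases in $[-\pi,\pi]$. At $g=0$ the levels are the $p_\alpha$. The Hoffman-Wielandt theorem \cite{HW} states that the eigenvalues of normal matrices $A$ and $B$ can be ordered so that $\sum_i|a_i-b_i|^2\leq\sum_{m,n}|A_{mn}-B_{mn}|^2$. We can therefore label the levels so that $|E_\alpha-p_\alpha|\leq Cg$.

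Fix $\alpha$ and put $\Psi=\Psi(\alpha)$, $\tau=E_\alpha-p_\alpha$ and $x_n=p_n-p_\alpha$. For CM and RS respectively, the eigenvalue equation reads
\begin{equation}
(\tau-x_n)\Psi_n=g(V\Psi)_n,\qquad \ee^{\ii(\tau-x_n)}\Psi_n=(\ee^{\ii gV}\Psi)_n .
\label{eigen}
\end{equation}
In both cases it implies
\begin{equation}
|x_n\Psi_n|\leq Cg.
\label{apriori}
\end{equation}
As in Wegner's estimate \cite{wegner}, we use the fact that a common shift of the $p_n$ moves the levels rigidly. The labels, $\tau$ and $\Psi$ can thus be taken to depend on the $x_n$ only. Integration over $p_\alpha$ removes the delta function:
\begin{equation}
\big\langle G(\Psi)\,\delta(E-E_\alpha)\big\rangle=\int G(\Psi)\prod_{j=1}^N\sigma(E-\tau+x_j)\prod_{j\neq\alpha}\dd x_j .
\label{shift}
\end{equation}
For $g\leq1$ the $j$th factor is at most $C/(1+x_j^2)$. With $G=1$, dominated convergence gives $\rho(E)\to\sigma(E)$.

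Now take $G=\sum_j|\Psi_j|^{2q}-1$. By normalization, $|G|\leq C\sum_{j\neq\alpha}|\Psi_j|^{\kappa}$ with $\kappa=\min(2,2q)>1$. Split the integral \eqref{shift} according to the index $n\neq\alpha$ for which $|x_n|$ is smallest, and in the $n$th region substitute $x_n=gy$. There \eqref{apriori} gives $|G|\leq C\min(1,|y|^{-\kappa})$, which is integrable in $y$. After division by $g$ we may therefore let $g\to0$ under the integral sign.

Fix $y$ and non-zero values of the remaining $x_j$. For small $g$ this point lies in the $n$th region, and by \eqref{apriori} all components of $\Psi$ other than $\Psi_\alpha$ and $\Psi_n$ tend to zero. Divide rows $\alpha$ and $n$ of \eqref{eigen} by $g$. Since $\tau/g$ is bounded and the diagonal of $V$ is constant, every limit point of $(\Psi_\alpha,\Psi_n)$ is a unit eigenvector of
\begin{equation}
\begin{pmatrix}0&V_{\alpha n}\\ V_{n\alpha}&y\end{pmatrix}.
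\end{equation}
Both eigenvectors of this matrix have squared moduli $u$ and $1-u$, in some order, where $y=|V_{\alpha n}|(2u-1)/\sqrt{u(1-u)}$. Hence $G\to u^q+(1-u)^q-1$. The factors $j=\alpha,n$ in \eqref{shift} tend to $\sigma(E)$, and the limits of the others integrate to $1$. Using $\dd y=\frac12|V_{\alpha n}|[u(1-u)]^{-3/2}\dd u$, the symmetry $u\to1-u$ and an integration by parts, we find
\begin{align}
\int_{-\infty}^{\infty}\big[u^q+(1-u)^q-1\big]\dd y
&=2|V_{\alpha n}|\int_0^1(u^{q-1}-1)\,\dd\sqrt{\frac{u}{1-u}}\nonumber\\
&=-2|V_{\alpha n}|(q-1)\int_0^1\frac{u^{q-3/2}}{\sqrt{1-u}}\,\dd u .
\label{beta}
\end{align}
The last integral is Euler's beta integral, equal to $\sqrt\pi\,\Gamma(q-\frac12)/\Gamma(q)$. The $n$th region thus contributes $g\sigma(E)^2$ times \eqref{beta}, up to $o(g)$. Summing over $\alpha$ and $n\neq\alpha$ and dividing by $N\rho(E)$ proves \eqref{strong}.

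\section{Weak multifractality of the RS ensemble}\label{sec_RS}

We may assume $k\geq1$. Indeed, the inverse of $\ee^{\ii\Phi}\ee^{-\ii gV}$ is conjugate to $\ee^{-\ii\Phi}\ee^{\ii gV}$ by a diagonal unitary matrix, so the intensities have the same statistics at $g$ and $-g$.

Let $\Psi$ be an exact eigenvector at $g=k+\epsilon$, with eigenvalue $\lambda$. The intensities $w_m=N|\Psi_m|^2$ have spatial mean $1$. By \eqref{product} and \eqref{V_RS}, the eigenvalue equation is
\begin{equation}
\lambda\Psi_{m-k}=\ee^{\ii\Phi_{m-k}}(\ee^{\ii\epsilon V}\Psi)_m .
\label{eigen_RS}
\end{equation}
Taking the squared modulus removes $\lambda$ and $\Phi$, and leaves the balance equation
\begin{equation}
w_m-w_{m-k}=\epsilon\sum_nJ_{mn}+\OO(\epsilon^2),\qquad J_{mn}=2N\,\mathrm{Im}\big(\Psi_m^*V_{mn}\Psi_n\big)=-J_{nm}.
\label{balance}
\end{equation}
The remainder is uniform in $\Phi$ and $\Psi$. The quantity $J_{mn}$ is the usual probability current between sites $m$ and $n$.

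We solve \eqref{balance} one pair of sites at a time. As $k$ is coprime to $N$, steps of length $k$ visit every site, so a vector $f$ of zero mean is determined by its differences $f_j-f_{j-k}$. For $m\neq n$ write $n=m+k\ell$ with $1\leq\ell\leq N-1$. Let $f^{mn}$ be the indicator function of $\{m,m+k,\ldots,m+(\ell-1)k\}$ minus its mean $\ell/N$. Then
\begin{equation}
f^{mn}_j-f^{mn}_{j-k}=\delta_{jm}-\delta_{jn},\qquad \frac1N\sum_j(f_j^{mn})^2=\frac{\ell(N-\ell)}{N^2}.
\label{step}
\end{equation}
The first identity and the antisymmetry of $J$ give
\begin{equation}
w_j=1+\epsilon\sum_{m<n}J_{mn}f_j^{mn}+\OO(\epsilon^2).
\label{solution}
\end{equation}
In the Taylor expansion of $\sum_jw_j^q$ around $w_j=1$, the linear term vanishes by normalization, as in \cite{BG}. Thus for every real $q$
\begin{equation}
\frac1N\sum_jw_j^q=1+\frac{q(q-1)}{2}\,\epsilon^2\,Q(\Psi)+\OO(\epsilon^3),\qquad
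Q(\Psi)=\frac1N\sum_j\Big(\sum_{m<n}J_{mn}f_j^{mn}\Big)^2 ,
\label{taylor}
\end{equation}
again with a uniform remainder.

It remains to average $Q$. At $\epsilon=0$, Eq.~\eqref{eigen_RS} determines $\Psi$ from $\lambda$ and one component. So the spectrum is simple, and all $w_m$ equal $1$. The eigenvectors are therefore continuous at $\epsilon=0$, up to a global phase. Since $Q$ is bounded and continuous, its average can be evaluated at $\epsilon=0$, with an error $o(1)$.

At $\epsilon=0$, the substitution
\begin{equation}
\Phi_m\to\Phi_m+\theta_m-\theta_{m+k},\qquad \Psi_m\to\ee^{\ii\theta_m}\Psi_m
\end{equation}
preserves both \eqref{eigen_RS} and the law of $\Phi$. We may therefore average first over independent uniform angles $\theta_m$. The currents become
\begin{equation}
J_{mn}=2\sqrt{w_mw_n}\,|V_{mn}|\sin(\theta_n-\theta_m+\varphi_{mn}),
\end{equation}
with $\varphi_{mn}$ independent of $\theta$. Currents of two different pairs are orthogonal, because some angle occurs in only one of them. Using \eqref{step} we get
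\begin{equation}
\langle Q\rangle_\theta=\sum_{m<n}2\,w_mw_n|V_{mn}|^2\,\frac{\ell(N-\ell)}{N^2}
=\sum_{m\neq n}w_mw_n|V_{mn}|^2\,\frac{\ell(N-\ell)}{N^2}.
\label{pairs}
\end{equation}
Here $w_m=1$, each $\ell$ occurs for $N$ ordered pairs, and $|V_{mn}|=\pi/(N|\sin(\pi k\ell/N)|)$. The sum is therefore $W_k(N)$, which proves \eqref{weak}.

For $k=1$ the asymptotic behavior is immediate. The function $\pi^2x(1-x)/\sin^2\pi x$ differs from $1/x+1/(1-x)$ by a bounded function on $(0,1)$, so
\begin{equation}
W_1(N)=2\ln N+\OO(1).
\label{W1}
\end{equation}
The Appendix does the same for $k\geq2$, which completes the proof of (ii).

The balance equation also gives the factor $1/k^2$ without any term being discarded. Let $N>k$, no longer necessarily coprime to $k$, and put $c=\gcd(k,N)$ and $R=N/c$. Average the intensity over a box of $k$ sites,
\begin{equation}
b_m=\frac{w_m+w_{m-1}+\ldots+w_{m-k+1}}{k},\qquad\text{so that}\qquad b_m-b_{m-1}=\frac{w_m-w_{m-k}}{k}.
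\end{equation}
Then $b$ has mean $1$ and obeys \eqref{balance} with step $1$ instead of $k$, and $\epsilon/k$ instead of $\epsilon$. Equations \eqref{step}--\eqref{taylor} hold for $b$ with these replacements.

At $\epsilon=0$ the matrix splits into $c$ blocks, one for each residue class modulo $c$. Each block has simple spectrum as before, and its eigenvalues satisfy $\lambda^R=\prod\ee^{\ii\Phi_m}$, with the product taken over the class. Almost surely these $c$ products are distinct. The whole spectrum is then simple, and each eigenvector has $w_m=c$ on one class and $w_m=0$ elsewhere. So \eqref{pairs} applies, now with $\ell=n-m$ modulo $N$. Only the values $\ell=cr$ contribute, each for $R$ ordered pairs, and $c|V_{mn}|=\pi/(R\sin(\pi r/R))$. The sum is $W_1(R)$, and therefore
\begin{equation}
\Big\langle\sum_m\Big(\frac{b_m}{N}\Big)^q\Big\rangle=N^{1-q}\Big[1+\frac{q(q-1)}{2}\,\frac{\epsilon^2}{k^2}\,W_1(N/c)+o(\epsilon^2)\Big].
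\label{box}
\end{equation}
By \eqref{W1}, the box-averaged moments give \eqref{D_weak} with no linear term and with no arithmetic condition on $N$.

\section{Weak multifractality of the circulant CM ensemble}\label{sec_CM}

Consider CM$_t$ with $\mu=2\pi$ and $N=2K+1$, and put $\omega=\ee^{4\pi\ii/N}$. The matrix $V$ is circulant. Its eigenvectors are $\omega^{\alpha n}/\sqrt N$ with $|\alpha|\leq K$, and its eigenvalues are
\begin{equation}
\lambda_\alpha=\frac{2\pi}{N}\sum_{r=1}^{N-1}\frac{\sin(4\pi\alpha r/N)}{\sin(2\pi r/N)}=-\frac{4\pi\alpha}{N}.
\label{sawtooth}
\end{equation}
To evaluate the sum for $\alpha>0$, write $\sin(2\alpha x)/\sin x=2\sum_{j=1}^{\alpha}\cos[(2j-1)x]$; each cosine sums over $r$ to $-1$. We extend $\lambda_\alpha$ to all integers with period $N$.

Write $p_n=\sum_{j=0}^{N-1}\hat p_j\omega^{jn}$, so that $\hat p_j^*=\hat p_{-j}$ and $\langle|\hat p_j|^2\rangle=1/N$. Let $\Psi$ be the eigenvector of $M/g=V+\mathrm{diag}(p)/g$ whose eigenvalue has the same rank as $\lambda_\alpha$. For fixed $p$, first-order perturbation theory gives
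\begin{equation}
w_n=N|\Psi_n|^2=1+\frac1g\sum_{j=1}^{N-1}\gamma_j\,\hat p_j\,\omega^{jn}+\OO(g^{-2}),\qquad
\gamma_j=\frac{1}{\lambda_\alpha-\lambda_{\alpha+j}}+\frac{1}{\lambda_\alpha-\lambda_{\alpha-j}}.
\end{equation}
Since $\gamma_{N-j}=\gamma_j$, it is enough to consider $j\leq K$. If $j\leq K-|\alpha|$, the two fractions cancel because \eqref{sawtooth} is linear. Otherwise exactly one of $\alpha\pm j$ leaves $[-K,K]$, and $|\gamma_j|=N^2/[4\pi j(N-j)]$. Expanding as in \eqref{taylor} and using Parseval's identity, we obtain
\begin{equation}
\Big\langle\sum_n|\Psi_n|^{2q}\Big\rangle=N^{1-q}\Big[1+\frac{q(q-1)}{2g^2}\,U_\alpha+o(g^{-2})\Big],\qquad
U_\alpha=\frac{N^3}{16\pi^2}\sum_{j=K+1-|\alpha|}^{K+|\alpha|}\frac{1}{j^2(N-j)^2}.
\label{weak_CM}
\end{equation}

Averaging the expansion is legitimate for $q>0$. The bound $|w_n-1|\leq C\|p\|/g$ holds by perturbation theory when $\|p\|/g$ is small, and by $0\leq w_n\leq N$ otherwise. Also $|w^q-1-q(w-1)|\leq C(w-1)^2$ on $[0,N]$. Hence $g^2|\sum_n(w_n^q-1)|\leq C\|p\|^2$, and dominated convergence applies.

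If $|\alpha|\leq(1-\eta)K$ with fixed $0<\eta\leq1$, then $j(N-j)\geq\eta N^2/4$ in each of the $2|\alpha|$ terms of $U_\alpha$. Thus
\begin{equation}
U_\alpha\leq\frac{2|\alpha|}{\pi^2\eta^2N}.
\end{equation}
This proves (iii), and shows that $U_\alpha\to0$ for fixed $\alpha$. If instead $K-|\alpha|$ is fixed, the first term of $U_\alpha$ is already of order $N$. This is the divergence at the spectral edge found in \cite{BG}.

\section{Conclusion}

We have proved the fixed-$N$ expansions \eqref{strong}, \eqref{weak} and \eqref{weak_CM} under the assumptions listed in (i)--(iii). In the sense of \eqref{definition}, they give \eqref{D_strong} for strong multifractality and $D_q=1-qt$ for weak multifractality, with the constants of Table~\ref{table}.

\begin{table}[ht]
\begin{tabular}{|c|c|c|c|}
\hline
Model & RS & CM$_t$ & CM$_r$, CM$_h$\\ \hline
$s$ & $1$ & $\;1+2\sum_{1\leq j<\mu/\pi}(1-j\pi/\mu)\;$ & $1$\\ \hline
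$t$ & $\;(g-k)^2/k^2\;$ & $0$ (bulk, $\mu=2\pi$, $N$ odd) & not treated\\ \hline
\end{tabular}
\caption{Coefficients of the perturbative dimensions. For CM$_t$, $s$ reduces to $\mu/\pi$ when this ratio is an integer.}
\label{table}
\end{table}

In the RS result each factor has a direct meaning. The inverse square sine in $W_k$ comes from the variance of the current between two sites. The factor $\ell(N-\ell)/N^2$ is the spatial variance of the step which this current creates in the intensity. The factor $1/k^2$ arises because the unperturbed map moves probability by $k$ sites per iteration, so a given current changes the box-averaged intensity $k$ times less. The behavior of the moments as $N\to\infty$ at fixed coupling is not determined by these arguments.

\appendix

\section{Large-$N$ behavior of the coefficients}

Both $S$ and $W_k$ have the form $N^{-1}\sum_{\ell=1}^{N-1}F(\ell/N)$. A bounded part of $F$ contributes $\OO(1)$, so only the poles matter. Let $0<x<1$ be fixed, with $Nx$ bounded away from the integers. The harmonic sum and the partial fraction series of $1/\sin^2$ give
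\begin{equation}
\begin{gathered}
\sum_{\ell=1}^{N-1}\frac{1}{|\ell-Nx|}=2\ln N+\OO(1),\qquad
\sum_{\ell=1}^{N-1}\frac{1}{\ell-Nx}=\OO(1),\\
\sum_{\ell=1}^{N-1}\frac{1}{(\ell-Nx)^2}=\frac{\pi^2}{\sin^2(\pi Nx)}+\OO(1/N).
\end{gathered}
\label{sums}
\end{equation}

For $W_k$ with $k\geq1$, put $x_j=j/k$. Then
\begin{equation}
F(x)=\frac{\pi^2x(1-x)}{\sin^2(\pi kx)}=\frac{1}{k^2}\left[\frac1x+\frac1{1-x}+\sum_{j=1}^{k-1}\left(\frac{x_j(1-x_j)}{(x-x_j)^2}+\frac{1-2x_j}{x-x_j}\right)\right]+\OO(1).
\end{equation}
Since $k$ and $N$ are coprime, each $Nx_j$ is at least $1/k$ away from the integers. By \eqref{sums},
\begin{equation}
W_k(N)=aN+\frac{2}{k^2}\ln N+\OO(1),\qquad a=\frac{\pi^2}{k^4}\sum_{j=1}^{k-1}\frac{j(k-j)}{\sin^2(\pi jN/k)}.
\end{equation}

For $S$ one has $F(x)=2(1-x)|v(x)|$, where by \eqref{V_RS} the RS ensemble corresponds to $v(x)=\pi/\sin\pi x$. All poles of $v$ are simple with residue $\pm1$, and a pole at $x=1$ is canceled by the factor $1-x$. If $x_j$ now denotes the poles of $v$ in $(0,1)$, then
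\begin{equation}
F(x)=\frac2x+\sum_j\frac{2(1-x_j)}{|x-x_j|}+\OO(1).
\end{equation}
Hence $S=2s\ln N+\OO(1)$ with $s=1+2\sum_j(1-x_j)$. Only CM$_t$ has interior poles, at $x_j=j\pi/\mu$, and this gives the first row of Table~\ref{table}. The value $s=[\mu/\pi]$ stated in \cite{BG} agrees with ours when $\mu/\pi$ is an integer, which includes the case $\mu=2\pi$ simulated there. For other $\mu$ it has to be corrected; for example, $s=1$ when $\mu<\pi$.

\end{document}
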